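# Never Getting Worse: Optimal Monotone Last-Iterate Convergence in Zero-Sum Games with Bandit Feedback and Opponent Actions

Claude

*Autonomous unpublished manuscript*

**Abstract.** In an unknown $d\times d$ zero-sum game with noisy payoffs and observed actions, the played strategies can have duality gap $\tilde O(\sqrt{d/t})$ in every round $t$. This guarantee still allows an update to make a player more exploitable. We determine the cost of forbidding such updates. If, with probability $1-\delta$, neither player may ever get worse, the optimal last-iterate rate is
$$\tilde\Theta\Big(\frac d{\sqrt t}+\min\Big\{\Big(\frac dt\Big)^{1/3},\ \frac d{\sqrt{\delta t}}\Big\}\Big).$$
Algorithms with a nonrandom start are limited to $t^{-1/3}$, even in $2\times2$ games. Randomizing the mixed strategies themselves restores $t^{-1/2}$, at an unavoidable polynomial cost in $1/\delta$. We also find the optimal rate when each player may get worse by at most $\tau$, for every $\tau$, and when only the duality gap must be monotone. In multi-armed bandits, by contrast, monotonicity is free.

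## 1 Introduction

Last-iterate guarantees matter when strategies are used while they are being learned. For zero-sum games in which both players see the sampled actions and one noisy payoff, Hait, Li, Luo and Zhang (2026) obtained a duality gap of $\tilde O(d^2/\sqrt t)$ in every round. Their algorithm, PMO-LB, periodically solves an estimated game with a log-barrier. Zhang (2026) then reached the minimax rate $\tilde O(\sqrt{d/t})$.

These results put the error under a decreasing envelope, but they do not say that an update is an improvement. A defender who replaces a patrol schedule may reasonably insist that the new one be no more exploitable than the old one.

Hait et al. point out that measuring the duality gap of a strategy requires playing other, possibly bad, strategies. They avoid this obstacle by never measuring it. A learner that promises improvement has to compare its next strategy with its current one, so the obstacle returns. This leads to our question: *how fast can the last iterate converge if neither player is allowed to get worse?*

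**Contribution.** We give upper and lower bounds that match up to logarithmic factors in all parameters. The rates below are capped at $1$.

| Requirement, with probability $1-\delta$ | Optimal anytime rate |
|---|---|
| None (Zhang, 2026) | $\sqrt{d/t}$ |
| The duality gap never increases | $d/\sqrt t$ |
| Neither player gets worse, nonrandom start | $d/\sqrt t+(d/t)^{1/3}$ |
| Neither player gets worse | $\rho(t):=d/\sqrt t+\min\{(d/t)^{1/3},\,d/\sqrt{\delta t}\}$ |
| Neither player gets worse by more than $\tau$ | $\min\{\rho(t),\ \sqrt{d/t}+d/(\tau t)\}$ |

The last row contains Zhang's rate as an endpoint. For large $d$, it shows that this rate requires regressions about as large as the rate itself. The second row uses $O(\log t)$ updates, so it also improves the guarantee of PMO-LB by a factor of $d$. We have not optimized logarithmic factors, and we report no experiments.

**Related work on last-iterate convergence.** Fiegel et al. (2025) study slower rates, including $t^{-1/3}$, that arise when the opponent's action is hidden. Our lower bounds hold even for a central controller that sees both actions. The need to sample deviations also appears in dueling bandits (Saha and Krishnamurthy, 2022) and offline games (Cui and Du, 2022).

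**Related work on monotone improvement.** Safe policy improvement is well studied for a single agent (Kakade and Langford, 2002; Thomas et al., 2015). Bousquet et al. (2022) make the expected error of a classifier monotone. In games, AlphaGo Zero promotes a new policy only after it beats the incumbent (Silver et al., 2017), a test that does not control exploitability. The anytime double oracle method of McAleer et al. (2022) has nonincreasing exploitability, but uses exact game-solving oracles. We know of no earlier rate for monotone exploitability when all data come from the played strategies.

## 2 Preliminaries

**General notations.** Let $\Delta_d$ be the probability simplex, with $d\ge2$, and let $\mathcal Z=\Delta_d\times\Delta_d$. We index rows by $i$, columns by $j$, and all $2d$ coordinates of a pair by $k$. Vector inequalities are coordinatewise. For a positive $p\in\mathcal Z$, put
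$$R_p(u)=\frac1d\sum_k\frac{u_k}{p_k}.$$
For a single strategy, the sum runs over that player's coordinates. The notation $\tilde O$ hides powers of $\log(dt/\delta)$.

**Zero-sum games.** The row player minimizes $x^\top Ay$ and the column player maximizes it, where $A\in[-1,1]^{d\times d}$. Let $v$ be the value and $z^*=(x^*,y^*)$ an equilibrium. The players' *exploitabilities* are
$$\mathrm{Ex}(x)=\max_j x^\top Ae_j-v,\qquad \mathrm{Ex}(y)=v-\min_i e_i^\top Ay.$$
They are convex and nonnegative, and their sum is the duality gap $\mathrm{DGap}(x,y)$.

For $z=(x,y)$ and $u=(x',y')$, let $G(z,u)=x^\top Ay'-x'^\top Ay$. This form is bilinear and antisymmetric. It satisfies $G(z^*,u)\le0$ on $\mathcal Z$ and $\mathrm{DGap}(z)=\max_{u\in\mathcal Z}G(z,u)$.

**Monotone learning from repeated play.** In round $t$, the algorithm picks $z_t=(x_t,y_t)$, possibly at random. Actions $i_t\sim x_t$ and $j_t\sim y_t$ are drawn independently. Both are observed, together with a payoff $r_t\in[-1,1]$ of conditional mean $A_{i_tj_t}$. A run is *$\tau$-monotone* if
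$$\mathrm{Ex}(x_t)\le\mathrm{Ex}(x_{t'})+\tau\quad\text{and}\quad\mathrm{Ex}(y_t)\le\mathrm{Ex}(y_{t'})+\tau\qquad\text{for all }t'\le t.$$
With $\rho$ as in the table and $1/0=\infty$, define
$$\rho_\tau(t)=\min\Big\{1,\ \rho(t),\ \sqrt{d/t}+\frac d{\tau t}\Big\}.$$
Let $\rho_\tau^{\rm det}$ be the same expression with the term $d/\sqrt{\delta t}$ removed from the minimum inside $\rho$.

## 3 The Challenges: Why Monotone Learning Is Slower

For one player, monotonicity costs nothing. Start from the uniform distribution. When confidence intervals show that one surviving arm is worse than another, move all its mass to the better arm. Every such move lowers the loss. Surviving arms keep mass at least $1/d$, so all of them are $\tilde O(\sqrt{d/t})$-optimal. Games add two obstacles.

**A good action may have a hidden counter.** Suppose one row looks better than the others by $\varepsilon$. If a single column punishes that row, raising its probability makes the row player more exploitable. Excluding such a column takes about $d/\varepsilon^2$ samples of the row. Until then its probability must stay near $1/d$, so the check takes $d^2/\varepsilon^2$ rounds.

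**Checking the incumbent is costly for the opponent.** Suppose the row player's best strategy gives some row probability exactly $\theta$, and the current strategy is close to this threshold. Undershooting is punished heavily by columns that are themselves bad to play. Overshooting is punished only slightly.

An unconstrained learner overshoots on purpose. A monotone learner must first find out which side of $\theta$ it is on, which takes $d/\varepsilon^2$ samples of the bad columns. An $\varepsilon$-optimal opponent plays them with probability about $\varepsilon$, giving $d/\varepsilon^3$ rounds. A random start helps only partly: some window of width of order $\delta/d$ still contains it with probability above $\delta$.

These examples give the following theorem, proved in Appendix D.

**Theorem 3.1.** *There is a universal $c>0$ such that the following holds for all $d\ge2$, $\delta\le10^{-3}$, $\tau\ge0$, $T\ge1$ and $K\ge1$.*

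1. *No algorithm ensures, in every game with probability $1-\delta$, that its run is $\tau$-monotone and*
$$\frac1T\sum_{t\le T}\mathrm{DGap}(z_t)\le K\rho_\tau(T),\qquad \mathrm{DGap}(z_T)\le\frac cK\,\rho_\tau(T).$$
2. *If $x_1$ is nonrandom, the same holds with $\rho^{\rm det}_\tau$ in place of $\rho_\tau$.*
3. *No algorithm ensures, in every game with probability $1-\delta$, a nonincreasing duality gap with $\mathrm{DGap}(z_T)\le c\min\{1,d/\sqrt T\}$.*

Since $t\rho_\tau(t)$ is nondecreasing, an algorithm with anytime rate $\tilde O(\rho_\tau)$ satisfies the condition on the average with a polylogarithmic $K$. It therefore cannot beat $\rho_\tau$ by more than logarithmic factors at any round. The proofs compare strategies only with round $1$. They thus also cover learners that merely promise not to fall below their initial strategy.

## 4 Algorithm and Analysis

The algorithm maintains *incumbents*, which are played, and *challengers* $c_s\in\mathcal Z$, which are computed from the data. A player switches only when a test proves that its incumbent is worse than the replacement.

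For a sufficiently large universal constant $C$, set $\varepsilon_s=2^{5-s}$ and $\ell_s=C(s+\log(d/\delta))$. Define
$$m(\varepsilon)=\max\{d,\min\{1/\varepsilon,\,d/\delta\}\},\qquad m^*(\varepsilon)=\min\{m(\varepsilon),\max\{1,\varepsilon/\tau\}\}.$$
Within epoch $s$, we write
$$\varepsilon=\varepsilon_{s+1},\qquad \ell=\ell_s,\qquad n=\lceil \ell^6d\,m^*(\varepsilon)/\varepsilon^2\rceil.$$

Let $c_{s_1}$ and $c_{s_2}$ be the challengers last adopted by the row and column players. Let $p$ consist of the row part of $c_{s_1}$ and the column part of $c_{s_2}$. Put
$$B=\frac{\varepsilon}{\varepsilon_{s_1}}c_{s_1}+\frac{\varepsilon}{\varepsilon_{s_2}}c_{s_2}.$$
Both blocks of $B$ have the same total mass, denoted $|B|\le1$.

An epoch is *exact* if $\varepsilon\ge\tau m(\varepsilon)$, and *tolerant* otherwise. All exact epochs come first, and every epoch is exact when $\tau=0$.

**Algorithm 1 (Gated PMO-LB).** Let $c_1$ be the uniform pair and $s_1=s_2=1$. The first incumbents are perturbations of $c_1$, defined below, with $\widehat A=0$, $p=c_1$, $\varepsilon=\varepsilon_1$ and $\ell=\ell_1$. In a tolerant epoch, run Algorithm 2 of Appendix B. In an exact epoch, do the following.

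1. Play the incumbents for $n$ rounds. Let $\widehat A$ be the matrix of empirical means, with empty means set to $0$.
2. Let $\bar z$ be the saddle point of $x^\top\widehat Ay-\frac{4\varepsilon}d\sum_i\log x_i+\frac{4\varepsilon}d\sum_j\log y_j$.
3. Set $c_{s+1}=(x^c,y^c)=(1-|B|/4)\bar z+B/4$ and $\hat v=(x^c)^\top\widehat Ay^c$.
4. Let $\hat g_j$ be the mean payoff over the rounds with $j_t=j$, and let $\beta_j=12\sqrt{\ell/(np_j)}$. The row player's *gate opens* if $\max_j(\hat g_j-\beta_j)\ge\hat v+45\varepsilon$.
5. If it opens, replace the row incumbent by the perturbation of $x^c$ and set $s_1=s+1$.

The column player performs steps 4 and 5 symmetrically, for the game $-A^\top$.

**The perturbation.** Put $W_j=\frac1{dy^c_j}+\frac1{5dp_j}$. On $\{\xi:\sum_i\xi_i=0\}$, define the Euclidean norm
$$\|\xi\|^2=\sum_i\Big(\frac{\xi_i}{x^c_i}\Big)^2+\sum_j\Big(\frac{\xi^\top\widehat Ae_j}{\varepsilon W_j}\Big)^2.\tag{1}$$
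Draw $\xi$ with density proportional to $\exp(-4\ell\|\xi\|^2)$. The perturbation is $\tilde x=x^c+\xi$ if all $2d$ ratios in (1) lie in $[-\frac12,\frac12]$. Otherwise it is $x^c$.

**Coordination.** In exact epochs, challengers and gates depend only on public observations, so each player can perturb privately. If tolerant epochs follow, the players need to know each other's perturbations.

**Connection to existing algorithms.** Step 2 is the update of Hait et al. The mixture in step 3 replaces their multiplicative stability argument and allows data from arbitrarily old incumbents. The perturbation is a form of Dikin-ellipsoid sampling (Abernethy et al., 2008), used here for anti-concentration. Tolerant epochs play an average of auxiliary strategies, following Cai et al. (2025), and use the ratio correction of Zhang (2026).

### 4.1 Main Results and Analysis

**Theorem 4.1.** *For every $\delta\in(0,1)$ and $\tau\ge0$, with probability at least $1-\delta$, Algorithm 1 is $\tau$-monotone and $\mathrm{DGap}(z_t)=\tilde O(\rho_\tau(t))$ for all $t$. Without perturbations and with $m(\varepsilon)=\max\{d,1/\varepsilon\}$, it starts from the uniform pair and satisfies the same statement with $\rho_\tau^{\rm det}$.*

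**Theorem 4.2.** *There is a variant with one joint gate and $O(\log t)$ updates such that, with probability at least $1-\delta$, the duality gap is nonincreasing and is $\tilde O(d/\sqrt t)$ for all $t$. If $A$ is known to be skew-symmetric, as in dueling bandits, this rate is attained by a $0$-monotone run.*

The following lemmas hold together on an event of probability at least $1-\delta$, specified in the appendices. We state them for the row player. The first says that a challenger has a safety margin against every rarely sampled action.

**Lemma 4.3 (Certificate).** *Every challenger $c$, with the $\varepsilon$ and $p$ used to construct it, satisfies*
$$G(c,u)+\varepsilon R_c(u)+\tfrac\varepsilon5R_p(u)\le20\varepsilon\qquad\text{for all }u\in\mathcal Z.\tag{2}$$

In particular, $\mathrm{DGap}(c)\le20\varepsilon$. We also obtain
$$(x^c)^\top Ae_j-v\le20\varepsilon-\varepsilon W_j,\qquad R_p(c)\le100,\qquad 1/c_k\le322d/\varepsilon.\tag{3}$$
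The first inequality uses $u=(e_i,e_j)$ with $i$ a best response to $y^c$. The second uses $u=c$. The third uses $G\ge-2$ and $\varepsilon\le16$.

**Lemma 4.4 (Perturbation).** *Let $\sigma_j$ be the standard deviation of $\xi^\top Ae_j$ given the past. Then $\mathrm{Ex}(\tilde x)\le21\varepsilon$. Moreover, every $x^\circ$ with $\mathrm{Ex}(x^\circ)\le20\varepsilon$ satisfies*
$$|(\tilde x-x^\circ)^\top Ae_j|\le146\,d\sqrt{8\ell}\,\sigma_j\qquad\text{for all }j.$$

This lemma explains why randomization helps. If the opponent rarely plays column $j$, then some near-optimal $x^\circ$ has a large margin against $j$. If $j$ nevertheless exploits the incumbent, Lemma 4.4 forces $\sigma_j$ to be large. The gate can then miss the exploitation only if the Gaussian landed in a thin shell around a polytope, which is unlikely.

**Lemma 4.5 (Exact epochs).** *In an exact epoch, exploitability does not increase, and it ends at most $70\varepsilon$.*

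**Lemma 4.6 (Tolerant epochs).** *Between any two moments of a tolerant epoch, exploitability increases by at most $90\min\{\varepsilon,\tau\}/\ell^3$. It ends at most $70\varepsilon$.*

Appendix C derives both theorems from these lemmas.

## References

- J. Abernethy, E. Hazan, A. Rakhlin. Competing in the dark: an efficient algorithm for bandit linear optimization. COLT, 2008.
- O. Bousquet, A. Daniely, H. Kaplan, Y. Mansour, S. Moran, U. Stemmer. Monotone learning. COLT, 2022.
- Y. Cai, H. Luo, C.-Y. Wei, W. Zheng. From average-iterate to last-iterate convergence in games: a reduction and its applications. NeurIPS, 2025.
- O. Catoni. Challenging the empirical mean and empirical variance: a deviation study. Ann. Inst. H. Poincaré Probab. Statist., 2012.
- V. Chernozhukov, D. Chetverikov, K. Kato. Detailed proof of Nazarov's inequality. arXiv:1711.10696, 2017.
- Q. Cui, S. Du. When are offline two-player zero-sum Markov games solvable? NeurIPS, 2022.
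- C. Fiegel, P. Ménard, T. Kozuno, M. Valko, V. Perchet. The harder path: last iterate convergence for uncoupled learning in zero-sum games with bandit feedback. ICML, 2025.
- S. Hait, P. Li, H. Luo, M. Zhang. Near-optimal last-iterate convergence for zero-sum games with bandit feedback and opponent actions. arXiv:2605.09363, 2026.
- M. Herbster, M. Warmuth. Tracking the best expert. Machine Learning, 1998.
- S. Kakade, J. Langford. Approximately optimal approximate reinforcement learning. ICML, 2002.
- S. McAleer et al. Anytime PSRO for two-player zero-sum games. arXiv:2201.07700, 2022.
- F. Nazarov. On the maximal perimeter of a convex set in $\mathbb R^n$ with respect to a Gaussian measure. Geometric Aspects of Functional Analysis, 2003.
- A. Saha, A. Krishnamurthy. Efficient and optimal algorithms for contextual dueling bandits under realizability. ALT, 2022.
- D. Silver et al. Mastering the game of Go without human knowledge. Nature, 2017.
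- P. Thomas, G. Theocharous, M. Ghavamzadeh. High confidence policy improvement. ICML, 2015.
- Y. Zhang. Minimax last-iterate convergence in matrix games with observed actions. arXiv:2609.34656, 2026.

## Appendix A. Omitted Proofs for Exact Epochs

We argue by induction over epochs. Taking $C$ large makes $\ell$ exceed any fixed constant and ensures $n,d,1/\varepsilon\le e^{\ell/10}$. We use two standard facts.

*Freedman's inequality.* A martingale starting at $0$, with increments bounded by $b$ and total conditional variance at most $V$, ends within $\sqrt{2V\ell}+2b\ell/3$ of $0$ with probability at least $1-2e^{-\ell}$.

*Nazarov's inequality* (Nazarov, 2003; Chernozhukov et al., 2017). If $Y\in\mathbb R^d$ is Gaussian with unit coordinate variances, then for all $a\in\mathbb R^d$ and $\kappa>0$,
$$\Pr[Y\le a+\kappa\mathbf 1]-\Pr[Y\le a]\le\kappa(\sqrt{2\log d}+2).$$

**Estimation error.** Suppose a fixed pair is played for $n$ rounds, and a set of action pairs has probability $q$ in each round. With probability at least $1-3e^{-\ell}$, the empirical mean payoff on that set has error at most $6\sqrt{\ell/(nq)}$. This is trivial if $nq<8\ell$. Otherwise Chernoff's bound gives at least $nq/2$ samples, and Freedman's inequality bounds their centered sum by $2\sqrt{nq\ell}$.

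Whenever the played pair $(x,y)$ is at least $p/4$, this gives
$$|\hat g_j-x^\top Ae_j|\le\beta_j.\tag{4}$$
In exact epochs the played pair is at least $p/2$, and $n\ge\ell^6d^2/\varepsilon^2$. Hence $|\widehat A_{ij}-A_{ij}|\le\varepsilon/(16d\sqrt{p_ip_j})$. By Cauchy–Schwarz, all strategies $x,y$ then satisfy
$$\sum_{i,j}x_i|\widehat A_{ij}-A_{ij}|y_j\le\frac\varepsilon{16}\sqrt{R_p(x)R_p(y)}.\tag{5}$$
Writing $\widehat G$ for the form associated with $\widehat A$, AM–GM gives
$$|\widehat G(z,u)-G(z,u)|\le\frac\varepsilon{32}\big(R_p(z)+R_p(u)\big).\tag{6}$$
At initialization, (2) and (5) hold directly, because $\varepsilon_1=16$ and $p=c_1$ is uniform.

Each ratio in (1) is a centered Gaussian of variance at most $1/(8\ell)$. So $\tilde x=x^c+\xi$ except with probability $4de^{-\ell}$. We assume all these events below.

**Proof of Lemma 4.3.** We have $R_p\le R_{c_{s_1}}+R_{c_{s_2}}$ on $\mathcal Z$. The earlier certificates therefore imply
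$$G(B,u)\le40\varepsilon-\varepsilon R_p(u).\tag{7}$$
It suffices to prove
$$G(\bar z,u)+4\varepsilon R_{\bar z}(u)\le10\varepsilon+\tfrac\varepsilon{32}R_p(u)\qquad\text{for all }u\in\mathcal Z.\tag{8}$$
Indeed, let $\omega=1-|B|/4\ge3/4$. Since $c\ge\omega\bar z$, we have $R_{\bar z}\ge\omega R_c$. Adding $\omega$ times (8) to one quarter of (7) gives
$$G(c,u)+4\omega^2\varepsilon R_c(u)+\tfrac7{32}\varepsilon R_p(u)\le20\varepsilon,$$
which implies (2).

We prove (8) here for exact epochs, and in Appendix B for tolerant ones. As in Hait et al., adding the two first-order conditions for $\bar z$ gives $\widehat G(\bar z,u)+4\varepsilon R_{\bar z}(u)\le8\varepsilon$. By (6),
$$G(\bar z,u)+4\varepsilon R_{\bar z}(u)\le8\varepsilon+\tfrac\varepsilon{32}\big(R_p(\bar z)+R_p(u)\big).\tag{9}$$
The pair $b=B+(1-|B|)z^*\in\mathcal Z$ satisfies (7) in place of $B$. Taking $u=b$ there shows $R_p(b)\le40$. Taking $u=\bar z$ there and $u=b$ in (9), we get
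$$0=G(b,\bar z)+G(\bar z,b)\le48\varepsilon-\varepsilon R_p(\bar z)+\tfrac\varepsilon{32}\big(R_p(\bar z)+40\big).$$
Thus $R_p(\bar z)\le64$, and (9) gives (8). ∎

**Proof of Lemma 4.4.** Since $|\xi_i|\le x^c_i/2$, inequalities (3) and (5) give
$$|\xi^\top(A-\widehat A)e_j|\le\tfrac\varepsilon{32}\sqrt{500W_j}\le\tfrac\varepsilon2(1+W_j).$$
Also $|\xi^\top\widehat Ae_j|\le\varepsilon W_j/2$. The margin in (3) absorbs both multiples of $W_j$, so $\mathrm{Ex}(\tilde x)\le21\varepsilon$.

Next let $h=x^\circ-x^c$. We bound $\|h\|$ in three parts.

First, $u=(x^\circ,y^c)$ has $G(c,u)\ge-40\varepsilon$. By (2), $R_c(x^\circ)\le60$ and $R_p(x^\circ)\le300$. Hence $\sum_i|h_i|/x_i^c\le61d$.

Second, for $x\in\{x^\circ,x^c\}$, the numbers $v+20\varepsilon-x^\top Ae_j$ are nonnegative, and their $y^c$-average is at most $40\varepsilon$. Using $1/W_j\le dy^c_j$,
$$\sum_j\frac{|h^\top Ae_j|}{\varepsilon W_j}\le\frac d\varepsilon\sum_jy^c_j|h^\top Ae_j|\le80d.$$

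Third, (5) gives
$$|h^\top(\widehat A-A)e_j|\le\tfrac\varepsilon{16}(\sqrt{300}+10)\sqrt{5W_j}\le4\varepsilon\sqrt{W_j}.$$
After division by $\varepsilon W_j$, these errors have Euclidean norm at most $4(\sum_j1/W_j)^{1/2}\le4\sqrt d$.

Therefore $\|h\|\le145d$. Since $\|\xi\|\le\sqrt{d/2}$, we obtain $\|\tilde x-x^\circ\|\le146d$. Finally, the linear form $h\mapsto h^\top Ae_j$ has dual norm exactly $\sqrt{8\ell}\,\sigma_j$. ∎

**Proof of Lemma 4.5.** By (2), (3) and (5), $|\hat v-v|\le20\varepsilon+\frac{100}{32}\varepsilon\le24\varepsilon$. Let $x$ be the row incumbent and $L_j=x^\top Ae_j-v$.

If the gate opens, (4) shows $\mathrm{Ex}(x)\ge21\varepsilon$, and Lemma 4.4 gives both claims. If it stays closed, $x$ is unchanged and
$$L_j\le69\varepsilon+2\beta_j\qquad\text{for all }j.\tag{10}$$
By the definition of $m$, at least one of the following cases applies.

*Case $m(\varepsilon)\ge1/\varepsilon$.* By (3), $1/p_j\le322d/\varepsilon$. Since $n\ge\ell^6d/\varepsilon^3$, we have $2\beta_j\le\varepsilon$, and $\mathrm{Ex}(x)\le70\varepsilon$.

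*Case $m(\varepsilon)\ge d/\delta$.* The incumbent is the perturbation of the row part of $c_{s_1}$. Let $\sigma_j$ refer to that perturbation. Let $x^\circ$ put weight $\varepsilon/\varepsilon_{s_2}$ on the row part of $c_{s_2}$ and the remaining weight on $x^*$. Applying (3) to $c_{s_2}$ gives
$$(x^\circ)^\top Ae_j-v\le20\varepsilon-\frac\varepsilon{dp_j}.$$
In particular $\mathrm{Ex}(x^\circ)\le20\varepsilon_{s_1}$, so Lemma 4.4 applies. For every $j$ with $L_j\ge20\varepsilon$, it yields
$$\frac\varepsilon{dp_j}\le(x-x^\circ)^\top Ae_j\le146\,d\sqrt{8\ell}\,\sigma_j.$$
Put $\kappa=\delta/\ell^4$. Since $n\ge\ell^6d^2/(\delta\varepsilon^2)$, these columns have $\beta_j^2\le\kappa\varepsilon\sigma_j$, and so $2\beta_j\le\varepsilon+\kappa\sigma_j$. By (10), $\mathrm{Ex}(x)>70\varepsilon$ is possible only if
$$L_j\le70\varepsilon+\kappa\sigma_j\ \text{ for all }j,\qquad L_j>70\varepsilon\ \text{ for some }j.\tag{11}$$

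Fix a possible value of $s_1$, and condition on the history just before its Gaussian is drawn. Write (11) in terms of the untruncated vector $x^c+\xi$. It then depends only on $\xi$, and in particular not on later play or on $s_2$.

Coordinates with $\sigma_j=0$ either make the event empty or can be dropped. Nazarov's inequality, applied to the remaining $L_j/\sigma_j$, bounds its probability by $\kappa(\sqrt{2\log d}+2)\le\delta/\ell^3$. We exclude these events for both players and all $s_1\le s$. Their total probability over all epochs is at most $\sum_s2s\delta/\ell_s^3\le\delta/2$. ∎

## Appendix B. Omitted Details for Tolerant Epochs

Here $m^*(\varepsilon)=\max\{1,\varepsilon/\tau\}$. Set
$$\lambda=\frac1{\ell^3m^*(\varepsilon)},\qquad\mu=\frac\lambda n,\qquad\eta=\frac{3\ell}{n\varepsilon},\qquad\alpha=4\eta\varepsilon.$$
Then $\eta,\alpha\le1/2$, and
$$\lambda\varepsilon=\frac{\min\{\varepsilon,\tau\}}{\ell^3},\qquad n\ge\frac{\ell^3d}{\lambda\varepsilon^2},\qquad\eta^2d\le\frac{9\mu}\ell.\tag{12}$$
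We use the function $\psi(X)=\mathrm{sign}(X)\log(1+|X|+X^2/2)$ of Catoni (2012), which satisfies $e^{\pm\psi(X)}\le1\pm X+X^2/2$. We also use the fixed-share update of Herbster and Warmuth (1998).

**Algorithm 2 (Tolerant epoch).** Let $Q_0=q_0$ be the incumbent pair, and let $\pi_1\in\mathcal Z$ be uniform. For $t=1,\dots,n$:

1. Set $Q_t=Q_{t-1}+\mu\pi_t$ and $\chi_t=\sum_k\pi_{t,k}^2/Q_{t,k}$. Let $\theta_t=\lambda\min\{1,\frac\mu{120\ell}\sum_{t'\le t}\chi_{t'}\}$.
2. Play the pair $q_t$ obtained by normalizing each block of $Q_t+\theta_tB$.
3. Set $o_{t,k}=8\eta^2\chi_t/p_k$ and
$$X_{t,i}=\frac{\eta r_t\mathbf 1\{i_t=i\}\pi_{t,j_t}}{q_{t,i_t}q_{t,j_t}},\qquad X_{t,j}=-\frac{\eta r_t\mathbf 1\{j_t=j\}\pi_{t,i_t}}{q_{t,i_t}q_{t,j_t}}.$$
4. Normalize the weights $\pi_{t,k}\,e^{-\psi(X_{t,k})-o_{t,k}}\,Q_{t-1,k}/Q_{t,k}$ in each block to obtain $\pi'$. Set $\pi_{t+1,k}=(1-\alpha)\pi'_k+\alpha/d$.

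Next set $\bar z=\frac1n\sum_t\pi_t$ and $c=c_{s+1}=(1-|B|/4)\bar z+B/4$. Play $z=(x,y)=(1-\lambda)q_n+\lambda c$ for $n$ more rounds. From these rounds compute
$$\hat v=\frac1n\sum_t r_t\frac{c_{i_t}c_{j_t}}{z_{i_t}z_{j_t}}$$
and the gates of Algorithm 1. If the row gate opens, the row incumbent becomes $x^c$ and $s_1=s+1$. Otherwise it becomes $(1-\lambda)x+\lambda x^c$. The column player acts symmetrically.

An incumbent that is not replaced keeps at least a fraction $1-4\lambda$ of each coordinate. The values $4\lambda$ sum to at most $1/2$ over all epochs. Hence $Q_0\ge p/4$, $z\ge p/4$ and $q_t\ge Q_t/2\ge p/8$ always hold.

**Lemma B.1.** *With probability at least $1-(2d+2)n^2e^{-\ell}$, every interval $I\subseteq\{1,\dots,n\}$ and every $u\in\mathcal Z$ satisfy*
$$\sum_{t\in I}\big[\eta G(\pi_t,u)+\alpha R_{\pi_t}(u)\big]+\frac{S_I}2\le29\ell+\frac{144}\ell R_p(u)S_I,\qquad\text{where }S_I=\mu\sum_{t\in I}\chi_t.\tag{13}$$

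**Proof.** Write $\pi_t=(\pi_t^x,\pi_t^y)$ and $g_t=(A\pi^y_t,-A^\top\pi^x_t)$. Given the past, $X_{t,k}$ has mean $\eta g_{t,k}$ and second moment at most $16\eta^2\chi_t/p_k=2o_{t,k}$. Therefore
$$\mathbb E_t\,e^{\pm\psi(X_{t,k})}\le e^{\pm\eta g_{t,k}+o_{t,k}}.$$
Let $N^x_t,N_t^y$ be the normalizers in step 4. Then
$$\mathbb E_tN^x_t\le\sum_i\pi_{t,i}e^{-\eta g_{t,i}}\Big(1-\frac{\mu\pi_{t,i}}{Q_{t,i}}\Big)\le1-\eta\sum_i\pi_{t,i}g_{t,i}+\eta^2-\frac\mu2\sum_i\frac{\pi_{t,i}^2}{Q_{t,i}}.$$
The same holds for the column block. Since $\langle\pi_t,g_t\rangle=0$,
$$\log\mathbb E_tN_t^x+\log\mathbb E_tN_t^y\le2\eta^2-\mu\chi_t/2.$$
Apply Markov's inequality to $\prod_{t\in I}N_t/\mathbb E_tN_t$ for each block, and to $\prod_{t\in I}e^{\psi(X_{t,k})-\eta g_{t,k}-o_{t,k}}$ for each $k$. With the stated probability, for all $I$ and $k$,
$$\sum_{t\in I}\log(N^x_tN^y_t)\le2\ell+2\eta^2n-\frac{S_I}2,\qquad\sum_{t\in I}\psi(X_{t,k})\le\ell+\sum_{t\in I}(\eta g_{t,k}+o_{t,k}).$$

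Step 4 gives $(1-\alpha)\pi'_k\le\pi_{t+1,k}\exp(-\alpha/(d\pi_{t+1,k}))$. With $N_t$ the normalizer of the block containing $k$, this implies
$$\log\frac{\pi_{t+1,k}}{\pi_{t,k}}\ge\frac\alpha{d\pi_{t+1,k}}-\psi(X_{t,k})-o_{t,k}-\log\frac{Q_{t,k}}{Q_{t-1,k}}-\log N_t-\alpha-\alpha^2.$$
Sum over $t\in I$ and $k\in\{i,j\}$, and let $u=(e_i,e_j)$. Note that $-g_{t,i}-g_{t,j}=G(\pi_t,u)$. The logarithmic ratios telescope, with $\pi_{t,k}\ge\alpha/d$ and $Q_{n,k}/Q_{0,k}\le8/p_k$. Replacing $\pi_{t+1}$ by $\pi_t$ in the first term on the right costs at most $2$ in total. So the left side of (13) is at most
$$4\ell+2\alpha n+16\eta^2dR_p(u)\sum_{t\in I}\chi_t+\Big[2+2n(\eta^2+\alpha^2)+2\log\frac d\alpha+2\max_k\log\frac8{p_k}\Big].$$
The bracket is at most $\ell$, using (3), and $2\alpha n=24\ell$. Now (12) gives (13) for pure $u$. Linearity in $u$ gives the general case. ∎

**Proof of (8) for tolerant epochs.** We have $G(\pi_t,z^*)\ge0$, and (7) gives $R_p(z^*)\le40$. So (13) with $u=z^*$ shows $S_I\le120\ell$ for every $I$. Now take $I=\{1,\dots,n\}$ and divide (13) by $\eta n=3\ell/\varepsilon$. Jensen's inequality gives $\frac1n\sum_tR_{\pi_t}(u)\ge R_{\bar z}(u)$, so
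$$G(\bar z,u)+4\varepsilon R_{\bar z}(u)\le\frac{29}3\varepsilon+\frac{5760}\ell\,\varepsilon R_p(u).$$
This implies (8) for large $C$. ∎

**Proof of Lemma 4.6.** Since $S_I\le120\ell$, the cap in $\theta_t$ has no effect. The vector added to the unnormalized played pair during an interval $I$ is therefore
$$D=\mu\sum_{t\in I}\pi_t+\frac{\lambda S_I}{120\ell}B.$$
By (13) and (7),
$$G(D,u)\le\frac{\lambda\varepsilon}{3\ell}\Big(29\ell+\frac{144}\ell R_p(u)S_I\Big)+\frac{\lambda\varepsilon S_I}{120\ell}\big(40-R_p(u)\big)\le50\lambda\varepsilon.$$
Both blocks of $D$ have the same mass $|D|$, so $D/|D|\in\mathcal Z$ has duality gap at most $50\lambda\varepsilon/|D|$. The pair at the end of $I$ is a mixture of the pair just before $I$ and $D/|D|$, with weight at most $|D|$ on the latter. By convexity and nonnegativity, each exploitability rises by at most $50\lambda\varepsilon$ over any interval. Each of the two later mixtures with $c$ adds at most $20\lambda\varepsilon$.

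It remains to analyze the gate. We have $c_i/z_i\le1/\lambda$, and (3) gives $c_j/z_j\le400d$. So each summand of $\hat v$ is bounded by $400d/\lambda$ in absolute value and in second moment. Freedman's inequality and (12) give $|\hat v-(x^c)^\top Ay^c|\le\varepsilon$, except with probability $2e^{-\ell}$. Thus $|\hat v-v|\le24\varepsilon$.

As in Lemma 4.5, an open gate implies $\mathrm{Ex}(x)\ge21\varepsilon$, while $\mathrm{Ex}(x^c)\le20\varepsilon$. A closed gate implies (10), and then (3) gives
$$\big((1-\lambda)x+\lambda x^c\big)^\top Ae_j-v\le69\varepsilon+2\beta_j-\frac{\lambda\varepsilon}{5dp_j}\le70\varepsilon.$$
The last step uses $2\beta_j\le\frac{24\varepsilon}\ell\sqrt{\lambda/(dp_j)}$ and AM–GM. The total increase is at most $90\lambda\varepsilon$, which is the claimed bound by (12). ∎

## Appendix C. Proofs of the Upper Bounds

**Proof of Theorem 4.1.** Apart from (11), the events excluded in epoch $s$ have total probability $O(d^2n^2)e^{-\ell}\le e^{-\ell/2}$. These sum to at most $\delta/2$ over all epochs. Together with the bound for (11), all lemmas hold with probability at least $1-\delta$.

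Between any two rounds, an exploitability increases by at most $\sum_s90\tau/\ell_s^3\le\tau$. Throughout epoch $s$, the duality gap is $O(\varepsilon_s)$.

The values $n$ are nondecreasing in $s$ and are $\Omega(4^s)$. If round $t$ lies in epoch $s$, then $s=O(\log(2t))$ and $t\le2sn=\tilde O(dm^*(\varepsilon)/\varepsilon^2)$. The bound $m^*\le m$ now gives $\varepsilon=\tilde O(\rho(t))$. The bound $m^*\le\max\{1,\varepsilon/\tau\}$ gives $\varepsilon=\tilde O(\sqrt{d/t}+d/(\tau t))$. The gap is also always at most $2$.

For the unperturbed version, the first case of Lemma 4.5 always applies, and the same calculation gives $\rho_\tau^{\rm det}$. ∎

**Proof of Theorem 4.2.** Use only exact epochs, with no perturbations and with $m^*=d$. Let $z$ be the incumbent pair. Replace both incumbents together when
$$\max_{u\in\mathcal Z}\Big\{\widehat G(z,u)-\tfrac\varepsilon{32}\big(2+R_z(u)\big)\Big\}\ge20\varepsilon.$$
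Then $z=p$ is always an earlier challenger, and Lemma 4.3 is unchanged. By (6) and $R_z(z)=2$, a replacement occurs only if $\mathrm{DGap}(z)\ge20\varepsilon\ge\mathrm{DGap}(c_{s+1})$.

If there is no replacement, let $u$ maximize $G(z,\cdot)$. Since $G(z,u)\ge0$, the certificate of $z$ gives $R_z(u)\le20$. By (6), $\mathrm{DGap}(z)\le20\varepsilon+\frac{22}{16}\varepsilon$. The rate follows as above.

If $A=-A^\top$, use $(\widehat A-\widehat A^\top)/2$ as the estimate. It obeys the same entrywise bound when the two blocks of $p$ agree, and the unique saddle point is then symmetric. By induction, $x_t=y_t$ in all rounds. Each exploitability is therefore half the duality gap. ∎

## Appendix D. Omitted Proofs for Section 3

Throughout, $\delta\le10^{-3}$ and $\varepsilon\le1/16$. "Ensures" means "in every game, with probability at least $1-\delta$".

All payoffs below are $\pm1$ variables with means in $[-\frac12,\frac12]$. Two such laws whose means differ by $\gamma$ have KL divergence at most $\frac43\gamma^2$. By the chain rule, the divergence between two stopped runs is the sum of the per-entry divergences, weighted by expected sample counts. Pinsker's and Jensen's inequalities show that an average divergence of at most $D$ gives an average total variation distance of at most $\sqrt{D/2}$.

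Fix a row $a$ with $\mathbb E\,x_{1,a}\le1/d$. The law of $x_1$ does not depend on the game. The first lemma is the standard bandit bound.

**Lemma D.1.** *If $4\varepsilon^2T\le d$, no algorithm ensures $\mathrm{DGap}(z_T)<\varepsilon/4$.*

**Proof.** Let game $i$ have row $i$ equal to $-\varepsilon$ and all other entries zero. Success in it implies $x_{T,i}>1/2$. These events are disjoint, so their average probability in the zero game is at most $1/2$. The average divergence from the zero game is at most $\frac43\varepsilon^2T/d\le1/3$. The average success probability is thus at most $1/2+1/\sqrt6<1-\delta$. ∎

**Lemma D.2 (Hidden counter).** *Let $w=12/d+2\tau/\varepsilon$. If $w\le1/2$ and $6\varepsilon^2wT\le d$, no algorithm ensures both $\mathrm{DGap}(z_T)<\varepsilon/4$ and $\max_{t\le T}\mathrm{DGap}(z_t)\le\mathrm{DGap}(z_1)+2\tau$.*

**Proof.** Let $A^0$ have row $a$ equal to $-\varepsilon$ and all other entries zero. For each column $b$, obtain $A^b$ by changing entry $(a,b)$ to $+\varepsilon$. The duality gaps are
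$$\varepsilon(1-x_a)\ \text{ in }A^0,\qquad \varepsilon x_a+\varepsilon(1-2y_b)_+\ \text{ in }A^b.$$
Let $\zeta$ be the first round with $x_{\zeta,a}>w$, and define
$$E_b=\{\zeta\le T,\ \ x_{1,a}+2y_{\zeta,b}\le12/d\}.$$
In $A^0$, success implies $\zeta\le T$. For a uniformly random $b$, the variable $(x_{1,a}+2y_{\zeta,b})\mathbf 1\{\zeta\le T\}$ has mean at most $3/d$. By Markov's inequality, the average probability of $E_b$ in $A^0$ is at least $3/4-\delta$.

In $A^b$, the event $E_b$ implies
$$\mathrm{DGap}(z_\zeta)-\mathrm{DGap}(z_1)>\varepsilon(w-12/d)=2\tau.$$
It therefore has probability at most $\delta$.

Stop the run after the strategy of round $\min\{\zeta,T\}$ is chosen but before it is played. This determines $E_b$, and row $a$ has been sampled at most $wT$ times in expectation. The average divergence from $A^0$ to $A^b$ is at most $\frac{16}3\varepsilon^2wT/d\le1$. Hence $3/4-2\delta\le1/\sqrt2$, a contradiction. ∎

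**Lemma D.3 (Costly check).** *Let $w=\max\{\varepsilon,90\delta/d\}$, or $w=\varepsilon$ if $x_1$ is nonrandom. Suppose $\tau\le\varepsilon/16$ and $12\varepsilon\tau T+48\varepsilon w\Gamma<d$. Then no algorithm ensures a $\tau$-monotone run with $\sum_{t\le T}\mathrm{DGap}(z_t)\le\Gamma$ and $\mathrm{DGap}(z_T)<\varepsilon/4$.*

**Proof.** We may assume $\tau>0$, by increasing it slightly if necessary. Note that $w\le1/16$.

*Choosing the threshold.* With probability at least $1/3$, we have $x_{1,a}\le3/(2d)$. This range is covered by at most $3/(2dw)+1\le1/(30\delta)$ intervals of length $w$. So for some $\theta\in[0,3/4]$, the event $F=\{x_{1,a}\in[\theta,\theta+w]\}$ has probability at least $10\delta$. If $x_1$ is nonrandom, take $\theta=x_{1,a}$ instead. We condition on $F$ from now on. In every game, the conditional failure probability is at most $0.1$.

*The games.* Define
$$A^0_{i1}=\frac\tau w\big(\mathbf 1\{i=a\}-\theta\big),\qquad A^0_{ij}=\frac\varepsilon{4w}\big(\theta-\mathbf 1\{i=a\}\big)\quad(j\ge2).$$
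For $b\ge2$, obtain $A^b$ by adding $\varepsilon$ to column $b$. All entries lie in $[-\frac12,\frac12]$.

*Behavior in $A^0$.* The value is $0$, attained at $x_a=\theta$. On $F$ we have $\mathrm{Ex}(x_1)\le\tau$. Monotonicity then gives $\frac\tau w(x_{T,a}-\theta)\le2\tau$, that is, $x_{T,a}\le\theta+2w$.

Let $q_t=1-y_{t,1}$. Testing $y_t$ against row $a$ gives
$$\mathrm{Ex}(y_t)\ge(1-\theta)\Big(\frac{\varepsilon q_t}{4w}-\frac\tau w\Big),\qquad\text{so}\qquad q_t\le\frac{4\tau+16w\,\mathrm{DGap}(z_t)}\varepsilon.$$
With $M=(4\tau T+16w\Gamma)/\varepsilon$, the event
$$E=\Big\{x_{T,a}\le\theta+2w,\ \ \sum_{t\le T}q_t\le M\Big\}$$
therefore has probability at least $0.9$ in $A^0$.

*Behavior in $A^b$.* Choosing $x_a=\theta+4w\le1$ shows that the value is at most $4\tau\le\varepsilon/4$. On $E$, the strategy $x_T$ loses at least $\varepsilon/2$ against column $b$, so $\mathrm{Ex}(x_T)\ge\varepsilon/4$. Hence $E$ has probability at most $0.1$ in each $A^b$.

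*Comparison.* Stop after round $T$, or just before playing a round that would make $\sum_tq_t$ exceed $M$. This determines $E$. Columns $2,\dots,d$ are sampled at most $M$ times in expectation. The average divergence from $A^0$ to $A^b$ is at most $\frac43\varepsilon^2M/(d-1)\le3\varepsilon^2M/d<1$. Thus $0.8\le1/\sqrt2$, a contradiction. ∎

**Proof of Theorem 3.1.** Suppose part 1 fails. Write $\varrho=\rho_\tau(T)$, and set $\varepsilon=5c\varrho/K$ and $\Gamma=K\varrho T$. The algorithm then ensures $\mathrm{DGap}(z_T)<\varepsilon/4$. Below, $c$ is sufficiently small and $O(\cdot)$ hides universal constants.

Lemma D.1 forces $4\varepsilon^2T>d$. So $\varrho>2\sqrt{d/T}$, and the definition of $\rho_\tau$ gives $\varrho\tau T\le2d$. Consequently
$$\varepsilon\tau T=O(cd),\qquad\tau/\varepsilon=O(c).$$
Since $\varrho\le\rho(T)$, one of two cases holds.

- If $\varrho\le2d/\sqrt T$, then $\varepsilon^2T=O(c^2d^2)$, and hence $1/d=O(c^2)$. Both hypotheses of Lemma D.2 hold. A $\tau$-monotone run raises the duality gap by at most $2\tau$, so we have a contradiction.
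- If $\varrho\le2\min\{(d/T)^{1/3},d/\sqrt{\delta T}\}$, take $w$ as in Lemma D.3. Then $\varepsilon w\Gamma\le5c\varrho^2T(\varrho+90\delta/d)=O(cd)$, and that lemma gives a contradiction.

For part 2, use $w=\varepsilon$ in the second case, which removes the term involving $\delta$.

For part 3, take $\tau=0$ and $\varepsilon=5c\min\{1,d/\sqrt T\}$. Either Lemma D.1 applies, or the calculation in the first case shows that Lemma D.2 does. Neither lemma uses a bound on the cumulative gap or per-player monotonicity. ∎
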